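# A Noisy Three-Color Image on Which the Swap Algorithm Is Slow from Every Noise-Independent Start

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian image restoration; generalized Potts model; graph cuts; smoothed analysis

## Abstract

*We study the number of cycles used by the swap algorithm of Boykov, Veksler and Zabih, with the pairs of labels taken in any fixed order. For every sufficiently small $\sigma$ we construct a three-color image with at most $1/\sigma$ pixels, and a nonhomogeneous Potts prior with polynomially bounded weights on the eight-neighbor grid. When independent Gaussian noise of standard deviation $\sigma$ is added, the algorithm needs $\exp(\sigma^{-c})$ cycles with high probability, where $c>0$ is a constant. This holds for every initial labeling chosen independently of the noise, and even for one computed from a slightly perturbed copy of the observed image. In the same setting, predicting one pixel of the output is PSPACE-hard. If intensities are rounded to multiples of $1/D$, with $D$ odd, suitable instances need $D$ cycles up to powers of $\log D$, which matches the elementary upper bound.*

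# 1 Introduction

Greig *et al.* (1989) showed that one minimum cut gives the MAP restoration of a two-color image. For more colors, Boykov, Veksler and Zabih (1998) proposed cycling through the pairs of labels and optimizing each pair by a minimum cut. The method is now called the swap algorithm (Boykov *et al.*, 2001). It stopped after three or four cycles in their experiments, but they had no bound on the number of cycles. Two explanations for the observed speed suggest themselves. Noise might destroy the near-ties that a long run requires, or a sensible initial labeling might avoid them.

The first explanation belongs to smoothed analysis (Spielman and Teng, 2004), and it is correct for small moves. On graphs of bounded degree, single-site search for a maximum cut has polynomial smoothed complexity (Elsässer and Tscheuschner, 2011; Giannakopoulos *et al.*, 2022). Etscheid and Röglin (2017) gave a quasi-polynomial bound on all graphs. The closest lower bound that we know is due to Michel and Scott (2023). They showed that, with random weights and a random start, search with three-vertex moves has executions of length $2^{\Omega(\sqrt n)}$ on certain $n$-vertex graphs. Those executions are chosen with knowledge of the weights, and the greedy rule avoids them.

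We show that neither explanation holds in general for swaps, although the algorithm has no freedom beyond breaking ties. We use three labels, any fixed order of the pairs, inverse-polynomial Gaussian noise, and a specially designed nonhomogeneous prior on the eight-neighbor grid. One image, fixed in advance, forces a stretched exponential number of cycles, with high probability, from *every* start that is independent of the noise. The start may be constant, random, the true image, or the exact MAP restoration of a second exposure. Such a statement has no worst-case analogue, since without noise one can start at the optimum. The construction also shows that the output is PSPACE-hard to predict, and that the elementary upper bound has the right dependence on the precision of the data.

The idea is to make the algorithm measure the noise and cancel it. We build a sequence of computing devices, each of which tunes the next to twice its own precision. A final component uses energy stored in the noise to reset them all. Tuning a binary counter by random subset sums is an idea of Michel and Scott, who rely on Lueker (1998). Here the algorithm must find the subsets itself. Encoding polynomial space in noiseless local search goes back to Papadimitriou *et al.* (1990).

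Section 2 fixes the model. Section 3 shows how swaps compute, and section 4 shows how they remove the noise. Section 5 treats the initial labeling, builds the image, and proves the lower bounds.

# 2 Restoration by swaps

The labels are $\mathcal L=\{-1,0,1\}$, and the $m$ pixels form a rectangle with the eight-neighbor system. The observed image is $i=i^0+\xi$, where $i^0\in\mathcal L^m$ is the true image and the $\xi_p$ are independent $N(0,\sigma^2)$. Under a generalized Potts prior, the posterior energy multiplied by $2\sigma^2$ is, up to a constant,

$$E(f)=\sum_{\{p,q\}}w_{pq}[f_p\ne f_q]+\sum_p(i_p-f_p)^2,\qquad w_{pq}\ge0. \tag{1}$$

Square brackets denote indicators.

In a *swap* $\{\alpha,\beta\}$, the pixels labeled $\alpha$ or $\beta$ *participate*. They are relabeled within $\{\alpha,\beta\}$ so as to minimize $E$, and the old labeling is kept if it is already a minimizer. A *cycle* performs the three swaps in a fixed order. The algorithm stops after a cycle with no change, although it is convenient to imagine that it continues. No labels are pruned, and ties may be broken arbitrarily.

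We use two facts throughout. After a swap, no set of participants can improve its labels within the pair while the other pixels keep their new labels. Also, within any two cycles, the two swaps that involve a given label occur consecutively.

Fix $\tau>0$, and let $\xi'$ be an independent copy of $\xi$. An initial labeling is *$\tau$-blind* if it is an arbitrary function of $i+\tau\xi'$ and of independent random bits. The function may depend on $i^0$ and the weights. In particular, every start independent of $\xi$ is $\tau$-blind.

We first work on a general graph. A *system* has energy

$$E(f)=\sum_{\{u,v\}}w_{uv}[f_u\ne f_v]+\sum_v\big(\varphi_v(f_v)-X_vf_v\big). \tag{2}$$

We call its edges *bonds* and the functions $\varphi_v$ *fields*. Fields matter only up to additive constants. Weights and fields will be multiples of $1/3$.

There is a large parameter $n$, and "polynomial" refers to $n$. Until section 5, the $X_v$ are independent centered Gaussians with a common variance in $[1,4]$. We assume that all $|X_v|\le n$, which fails with probability $e^{-\Omega(n^2)}$ in a system of polynomial size.

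A vertex with field $a[f=0]-qf$ has *charge* $q+X_v$. Let $l^+$ be the successor of $l$ in the cyclic order $0\to1\to-1\to0$. A *pin at $l$* is a term $W([f=l^+]-[f=l])$, where $W$ exceeds the total range of the other terms at that vertex. A pinned vertex reaches $l$ within two cycles and stays there.

# 3 Computing with swaps

## 3.1 Machines

Take a finite set of variables and a set of *rules* $(P,x)$, where the *premise* $P$ is a set of variables and $x$ is a variable. A *state* is a set $U$ of variables. Its successor $U'$ consists of those $x$ having a rule $(P,x)$ with $P\subseteq U$. We include a variable $\mathrm{on}$ and all rules $(\{x\},\mathrm{on})$.

Given $\varepsilon>0$ and numbers $a_x\ge\varepsilon$, the *core* of a machine has the following vertices.

- A *clock*, with nominal charge $0$.
- A *cell* $x^\theta$ for each variable $x$ and each $\theta=\pm1$, with nominal charge $-\theta a_x$.
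- A *clutch* of *polarity* $\theta$ for each rule $(P,x)$ and each $\theta=\pm1$, with nominal charge $\theta\varepsilon$. It has bonds of weight $B$ to the clock, to $x^{-\theta}$, and to $z^\theta$ for all $z\in P$.

If $q$ is the nominal charge, the clock and cells have field $Z[f=0]-qf$. A clutch with $d$ such bonds has field $-Bd[f=0]-qf$. The machine is *tuned* if every core charge is within $\varepsilon/2$ of its nominal value.

There are also two kinds of *port*, which lie outside the core. A port clutch of polarity $\theta$ has nominal charge $2n\theta$.

- An *output* with premise $P$ has a private cell $y$ of nominal charge $-2n$, initially labeled $-1$. It has one clutch, of polarity $-1$, bonded to the clock, to $y$, and to $z^{-1}$ for $z\in P$. Each output will be used at most once.
- An *input* is a rule whose two clutches are also bonded to an outside vertex $v$. Thus it applies only if $v$ agrees with the clock. Whenever its premise holds, $v$ will behave like a cell: it avoids $0$, has a nonzero charge, and feels no other preference between $-1$ and $1$.

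We take $B$ larger than twice the sum of all absolute charges. We take $Z$ so large that the clock and cells never move to $0$.

**Lemma 1** *A clutch that participates in a swap $\{0,s\}$ ends at $s$ if and only if its polarity is $s$ and all its neighbors end at $s$.*

PROOF: Let $Q$ be its charge, whose sign is its polarity. The cost of $s$ minus the cost of $0$ is

$$B\,\#\{\text{neighbors not at }s\}+B\,\#\{\text{neighbors at }0\}-Qs,$$

and $|Q|<B$. ■

The machine is *ready in $(U,\theta)$* if the following hold. The clock and all cells $x^{-\theta}$ have label $\theta$. The cell $x^\theta$ has label $\theta$ for $x\in U$ and $-\theta$ otherwise. A clutch has label $\theta$ if its polarity and the labels of all its neighbors are $\theta$, and we then call it *engaged*. All other clutches have label $0$.

**Lemma 2** *Let a tuned machine be ready in $(U,\theta)$. Let $\Gamma$ consist of the clock, the engaged clutches and their neighbors, and let $Q$ be its total charge. If $\theta Q>0$, or if $\Gamma$ is held fixed, the machine does not change. If $\theta Q<0$, the next swap $\{-1,1\}$ moves $\Gamma$ to $-\theta$, and the following swap $\{0,-\theta\}$ makes the machine ready in $(U',-\theta)$.*

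PROOF: By Lemma 1, swaps involving $0$ do not change a ready machine.

In a swap $\{-1,1\}$, clutches at $0$ contribute constants. By the choice of $B$, each connected component of participants takes one label, namely the sign of its total charge. One component is $\Gamma$. The other core components are single cells, which already have the sign of their charge. This proves the first assertion.

The core cells in $\Gamma$ are the $x^\theta$ with $x\in U$ and the $x^{-\theta}$ with $x\in U'$. So after $\Gamma$ moves, the clock and cells have the labels required for $(U',-\theta)$. A swap $\{0,\theta\}$ now does nothing, because every clutch is adjacent to the clock. By Lemma 1, the swap $\{0,-\theta\}$ returns the old clutches to $0$ and engages exactly the new ones. ■

We call this transition a *step*. A cycle contains at most one of the swaps $\{-1,1\}$ that begin a step.

## 3.2 Programs and counters

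Consider a fixed Turing machine using polynomial space, together with two binary counters of at most $2n$ bits. Take as variables the statements that specify the symbol on a square, the head position, the control state, or a counter bit. Each such statement about the next configuration is a disjunction of polynomially many conjunctions of statements about the present one. Hence a core with at most $N$ vertices, where $N$ is polynomial, simulates the program. It starts ready in $(U_0,-1)$.

The *step counter* has $j+b$ bits and decreases by one at every step. The *port counter* has $b$ bits and decreases by one at every step whose control state calls for a port. Both start at their maximum. Some tape squares, initially blank, hold the name of a command or of an outside vertex.

For each command and each value of the port counter there is one output. Its premise specifies an output control state, that command, and that value. The program enters this state only when the clock is at $-1$.

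To *read* a vertex $v$ that has the sign of its charge, the program uses two inputs, three steps apart, whose premises specify a control state and the name of $v$. The clock has opposite labels at these two steps. If the first input moves $v$, the next step lets it return. So exactly one of the two inputs applies. They set different answer variables, which ordinary rules retain until the program branches on them.

Note that every port premise contains at least two variables outside $U_0$.

Let $R\ge n$. For the variable saying that bit $h\ge0$ of a counter is $1$, put

$$a_x=\varepsilon+2^h\cdot2N\varepsilon\quad\text{(step counter)},\qquad a_x=\varepsilon+2^h\cdot10R\quad\text{(port counter)}.$$

Put $a_x=\varepsilon$ for all other variables.

**Lemma 3** *Suppose that the machine is tuned, that each vertex read has charge at most $4R$ in absolute value, and that the program finishes and idles before either counter reaches zero. Then the machine makes exactly $2^{j+b}-1$ steps.*

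PROOF: The terms $2^h\cdot2N\varepsilon$ contribute $-2N\varepsilon$ to $\theta Q$ when the step counter decreases. The terms $\varepsilon$ and the tuning errors contribute at most $3N\varepsilon/2$ in absolute value. At a port step, the port counter contributes $-10R$, while the port clutch and its extra neighbor contribute at most $3n+4R$. Hence $\theta Q<0$.

When the step counter is zero, its successor is the maximum value. It then contributes at least $2N\varepsilon$, so $\theta Q>0$. ■

## 3.3 Followers and commands

A *follower* has a pair of permitted labels $\{l,l'\}$ and is bonded with weight $K$ to each of $s$ *leaders*. The leaders have a different permitted pair, which contains $l$. The field of the follower is $(h-\frac12)K$ at $l$, zero at $l'$, and at least $3sK$ at the third label, where $1\le h\le s$. We take $K$ even, with $K/2$ larger than $2n$ plus the weight of all its other bonds.

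**Lemma 4** *A participating follower never ends a swap at its third label. If it participates in the swap $\{l,l'\}$, it ends at $l$ exactly when at least $h$ leaders do.*

PROOF: Leaving the third label saves at least $2sK+K/2$ in the field and costs less than $sK+K/2$ elsewhere. After a swap $\{l,l'\}$ no leader is at $l'$. The field and the leaders then favor the stated label by at least $K/2$. ■

With $s=h=1$ a follower copies its leader. Attach to each output cell $y$ a chain $g_1,\dots,g_5$ of such copies, with pairs

$$\{0,1\},\quad\{-1,1\},\quad\{-1,0\},\quad\{0,1\},\quad\{-1,1\}$$

and with weights decreasing by a factor of four. While $y=-1$ their labels are $(0,-1,-1,1,1)$. If $y$ stays at $1$, they become $(1,1,0,0,-1)$ within six cycles. Continuing in this way, at most five copies convert any encoding of a bit by two labels into any other.

The *net field* of a vertex outside these chains is its field plus the Potts terms of its bonds to chain vertices, at their current labels. From now on, prescribed fields are net fields. In particular, if $K_1$ is the weight between $y$ and $g_1$, then $\varphi_y$ contains $(K_1+Z)[f=0]$. So $y$ avoids $0$, and $g_1=0$ has no effect on its choice of sign. After a step moves $y$ to $1$, the swap $\{0,1\}$ that frees its clutch also moves $g_1$ to $1$. Thereafter $g_1$ holds $y$ at $1$.

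The vertices $g_1,g_5,g_3$ make the three moves $l\to l^+$. Such a move adds $w([f=l]-[f=l^+])$ to the net field of a neighbor bonded with weight $w$. These three functions sum to zero. Modulo constants, every integer-valued function on $\mathcal L$ is therefore a combination of them with nonnegative coefficients in $\frac13\mathbb Z$.

Thus a command can add prescribed integer-valued functions to the net fields of any set of vertices. A set of pins at one label is removed by a single chain vertex, and hence in a single swap. The chain weights can be chosen last, so a command may be much stronger than the machine that issues it.

# 4 Removing the noise

## 4.1 Weighing

To tune a vertex $v$ we give it extra neighbors, called *riders*. A *block* consists of $n$ riders, and a *ruler* of $n^3$ blocks. A *family* consists of $n^2$ rulers, padded with further riders so that its size $r$ is a power of two. The vertex $v$ has two families.

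A *$k$-set* of a ruler is a subset of the first $k$ riders of one of its blocks. Write $X(T)=\sum_{z\in T}X_z$.

**Lemma 5** *With probability $1-e^{-\Omega(n^2)}$, a given ruler has, for all $1\le k\le n$ and $y\in[-1,1]$, a $k$-set $T$ with $|X(T)-y|\le\frac32\,2^{-k}$.*

PROOF: Fix $k$, a block, and a point $y\in2^{-k}\mathbb Z\cap[-1,1]$. Let $Y$ count the nonempty $k$-sets of this block whose sums lie within $2^{-k}$ of $y$. Each sum has variance in $[1,4k]$, so $c_0/\sqrt k\le\mathbb EY\le1$ for an absolute $c_0>0$.

The indicator vectors of two distinct nonempty sets have a positive integer Gram determinant. The joint density of their sums is therefore at most $1/(2\pi)$, which gives $\mathbb EY(Y-1)\le1$. Hence

$$\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c_0^2/(2n).$$

All $n^3$ blocks fail with probability $e^{-\Omega(n^2)}$. Take a union bound over $k$ and the grid points. Every $y\in[-1,1]$ is within $2^{-k-1}$ of a grid point. ■

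A *weighing* returns the sign of $X_v+X(T)+t+\frac12$, for a chosen set $T$ of riders and a chosen integer $t$. Call the noise *good* if:

- all noise values are at most $n$ in absolute value;
- every ruler has the property of Lemma 5, with the weaker bound $2^{1-k}$;
- no sum $X_v+X(T)+t+\frac12$ is zero.

Let $R$ be the least power of two with $R\ge n(r+1)$, and put $\varepsilon_j=2n\,2^{-j}$.

**Lemma 6** *Suppose the noise is good. Given $1\le j\le n$ and a dyadic $q\in[0,1)$ with $O(n)$ bits, a deterministic algorithm finds $T$ and an integer $t$ with*

$$|X_v+X(T)+t-q|\le\varepsilon_j/2.$$

*It uses polynomial space, time $2^jn^{O(1)}$, and polynomially many weighings. Throughout, $|t|\le R$.*

PROOF: Suppose we have an estimate $\hat X$ of one family with Euclidean error at most $\eta$. Initially $\hat X=0$ and $\eta=R$. We show how to estimate the other family with error at most $\eta/2$.

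Let $k\ge1$ be least with $2^{1-k}\le\eta/32$. Given a ruler and $y\in[-1,1]$, search exhaustively for the $k$-set $T$ minimizing $|\hat X(T)-y|$. If the Euclidean error on this ruler is $e$, each $k$-set has error at most $\sqrt n\,e$. Therefore

$$|X(T)-y|\le\eta/32+2\sqrt n\,e. \tag{3}$$

At least three quarters of the $n^2$ rulers have $e\le2\eta/n$. For these, (3) is at most $\eta/16$.

Let $I$ be a subset of the other family, and put $Y=X_v+X(I)\in[-R,R]$. To compare $Y$ with $a\in[-R,R]$, choose $t$ so that $y=-a-t-\frac12$ lies in $[-1,1]$. Find $T$ as above and weigh $I\cup T$. The result is the sign of $Y-a+(X(T)-y)$.

For the rulers just described, bisection maintains an interval within distance $\eta/16$ of $Y$. When its length reaches $\eta/8$, its midpoint is within $\eta/8$ of $Y$. So the median over all rulers estimates $Y$ within $\eta/8$.

We now use a Hadamard weighing design (Hotelling, 1944). Let $M$ be the Sylvester matrix of order $r$, so that its entries are $\pm1$ and $M^{\mathsf T}M$ is $r$ times the identity. Let $X'$ be the noise vector of the other family. Each coordinate of $MX'$ is a difference of two numbers of the form $Y$, so we can estimate it within $\eta/4$. Multiplying these estimates by $M^{\mathsf T}/r$ gives $X'$ with Euclidean error at most $\eta/4$.

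Exchange the families and halve $\eta$, until $\eta\le\varepsilon_j/(8\sqrt n)$ for the first time. Then estimate $X_v$ by a number $\hat Y$, using $I=\emptyset$. Choose $t$ so that $y=q-\hat Y-t\in[-1,1]$, and choose $T$ from any ruler. By (3), the final error is at most

$$\eta/8+\eta/32+2\sqrt n\,\eta\le\varepsilon_j/2.$$

We always have $\eta>\varepsilon_j/(16\sqrt n)$, so $k\le j$ for large $n$. There are $O(n)$ rounds and $O(n)$ comparisons per bisection. All numbers are dyadic with $O(n)$ bits. The resource bounds follow. ■

## 4.2 A sequence of machines

The system $\mathcal S$ contains machines $M_0,\dots,M_n$. Machine $M_j$ has $\varepsilon=\varepsilon_j$ and a step counter of $j+b$ bits. Since $\varepsilon_0=2n$, the machine $M_0$ is already tuned.

In the *reference labeling* $f^\circ$, every machine is ready in its initial state, every output cell and chain is unused, and every rider is at $0$.

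Let $j\ge1$, and let $v$ be a core vertex of $M_j$ with nominal charge $q_v$. We put $\lfloor q_v\rfloor$ in place of $q_v$ in its field, and pin $v$ at $f^\circ_v$. We bond its riders to it with weight $B$, and connect it to the inputs by which $M_{j-1}$ reads it.

A rider is *detached* if its net field is a pin at $0$, and *attached* if that pin has been removed. Initially all are detached. In the net field of $v$ we also count the term $B[f\ne0]$ for each detached rider and each adjacent input clutch of $M_{j-1}$. These are their Potts terms when they are at $0$.

Since $B>2n$, an attached rider that agrees with $v$ continues to agree with it. We may then treat $v$ and its attached riders as one vertex, whose noise is the sum of theirs.

Machine $M_{j-1}$ has the following commands.

- *Open $v$.* Add the function that changes the original net field of $v$, including its pin, into
$$Z[f=0]-[f=1]-\sum_uB[f\ne f^\circ_u],$$
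where $u$ runs over its neighbors in $M_j$. Also add $Z[f=0]$ to each of its riders. *Close $v$* subtracts the same functions.
- *Attach* or *detach* a rider, leaving the net field of $v$ unchanged.
- *Shift $v$*, by adding $f$ or $-f$ to its net field.
- *Release $l$*, by removing all pins at $l$ from the core of $M_j$.

Its program treats the core vertices of $M_j$ in turn. It opens $v$ and runs Lemma 6 with $q=q_v-\lfloor q_v\rfloor$. Each weighing consists of attaching exactly the chosen riders, shifting the charge by a total of $t$, and reading $v$. The program installs the final $T$ and $t$ and closes $v$. After the last vertex it releases $0$, then $1$, then $-1$, and idles. It waits twenty steps after every command and every reading.

The last machine $M_n$ runs any prescribed computation of a fixed Turing machine that uses space at most $n$ and time at most $2^n$. If the computation accepts, $M_n$ issues one command, which changes no fields.

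The parameters can be chosen without circularity, in the following order.

1. All but $O(n)$ nominal charges in a core are $\pm\varepsilon_j$. With the vertices numbered accordingly, the list of charges takes $O(n^2)$ bits, provided the core has fewer than $2^n$ vertices and $b\le n$. This list is the program's input. The space used, and hence $N$, is then bounded by a fixed polynomial. The ports play no part in this bound.
2. By Lemma 6, the program of $M_j$ takes at most $2^jn^{O(1)}$ steps and uses ports $n^{O(1)}$ times. Choose $b=O(\log n)$ so that both counters suffice.
3. There are now polynomially many ports. All charges are polynomially bounded, because $2^{j+b}\varepsilon_j=2^{b+1}n$.
4. Choose $B$, $Z$, the pin strength, and the chain weights in turn, each a sufficiently large polynomial.

**Lemma 7** *Suppose the noise is good, and run the algorithm on $\mathcal S$ from $f^\circ$, beginning anywhere in a cycle. Then $M_n$ carries out its computation and makes at least $2^n$ steps. Moreover, $f^\circ$ does not change as long as its vertices labeled $-1$ are held fixed.*

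PROOF: We show by induction that at some time $M_j$ is tuned, unpinned and ready in its initial state, later machines are untouched, and earlier machines never use a port again. This holds initially for $j=0$. Assume it for $j-1$, and follow the program of $M_{j-1}$.

Before the releases, at most one core vertex of $M_j$ is away from $f^\circ$ at any time. Every port premise of $M_j$ has two variables outside its initial state. So each of its port clutches has a neighbor whose label differs from its polarity, and by Lemma 1 it stays at $0$. Thus $M_j$ issues no command and does not disturb $M_{j+1}$. Likewise, the input clutches of $M_{j-1}$ stay at $0$ except during readings. Intermediate fields created by a command therefore have no effect on $M_{j-1}$.

Suppose $v$ is open and a command has been issued. Its chain finishes within six cycles. Within two more, the detached riders are at $0$, while $v$ and the attached riders are nonzero. The field of $v$ cancels its bonds to $M_j$. So the next swap $\{-1,1\}$ gives $v$ and the attached riders the sign of $X_v+X(T)+t+\frac12$. This charge is nonzero and at most $4R$ in absolute value. The reading is therefore correct, and Lemma 3 applies to $M_{j-1}$.

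When $v$ is closed, it returns to $f^\circ_v$ and its attached riders join it, within the waiting time. By Lemma 6 its charge, apart from the pin, is now within $\varepsilon_j/2$ of $q_v$. Thus $M_j$ becomes tuned.

The first two releases change no labels, by Lemma 2, since the set $\Gamma$ is still pinned at $-1$. The third release takes effect in one swap and completes the induction. Lemma 3 now applies to $M_n$.

The last assertion follows from Lemma 2 for $M_0$, from the pins and Lemma 1 for the other machines, and from Lemma 4 for the chains. ■

# 5 Blind initial labelings

## 5.1 Resetting the system

We enlarge $\mathcal S$ to a system $\mathcal S^*$ by adding $n^2$ *lines*. A line consists of vertices $e_0,e_1,\dots,e_H$, where $H$ is an odd constant fixed below. For $h\ge1$, the vertex $e_h$ is a follower with pair $\{0,(-1)^h\}$ that copies $e_{h-1}$ through a bond of weight $k_h$. Thus it takes the label $0$ exactly when $e_{h-1}$ has it. We take $k_h=4k_{h+1}$.

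The vertex $e_0$ is the *source*. Its field is $4nk_1[f=-1]$, and its noise $X$ has variance in $[k_1^2,4k_1^2]$. We assume $|X|\le nk_1$ and $X\notin\{0,k_1\}$.

A circuit of followers watches the lines.

1. Each $e_h$ with $h$ odd has a copy with pair $\{0,1\}$, called its *tap*.
2. For each line, two followers record the statements "some tap is zero" and "some tap is nonzero".
3. Further followers compute the AND of these two statements, and then the OR over all lines.
4. The result is copied in series through three followers $L_0,L_1,L_{-1}$, in this order. The vertex $L_l$ encodes true by $l$ and false by $l^+$.

We insert copies wherever an encoding must be changed. The depth $d$ of this circuit is an absolute constant. Fix an odd $H>3(d+12)$.

Bond $L_l$, with a large weight $W^*$, to every vertex $v$ of $\mathcal S$ with $f^\circ_v=l$, and add $W^*[f=l^+]$ to $\varphi_v$. These two terms form a pin at $l$ when $L_l$ is true, and cancel when it is false. Choose $W^*$ first, and then the follower weights, working backwards to the lines. There are boundedly many layers, so all weights are polynomial.

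**Lemma 8** *Start $\mathcal S^*$ from any labeling. After two cycles each source has its final label, which is $1$ if $X>k_1$ and $0$ if $X<0$. Suppose that, after $d+5$ cycles, exactly one of $e_0,e_H$ is zero on some line. Then from some time onward the labels on $\mathcal S$ form a run of $\mathcal S$ from $f^\circ$.*

PROOF: After one cycle, the sources and the new followers have permitted labels. In the second cycle a source chooses $1$ or $0$ according to the sign of $X-k_1[e_1=0]$. Any later change of $e_1$ copies this choice and reinforces it. So the choice is final, and $e_1$ is final after the third cycle.

The odd vertices of a line change only in swaps $\{-1,0\}$, in which they copy their predecessors. If they all agree after such a swap, then the whole line is zero or the whole line is nonzero, and it stays so. Since $e_1$ is final, each of the statements "some odd vertex is zero" and "some odd vertex is nonzero" can now change only from true to false. The taps are updated simultaneously, so the same holds for the recorded statements. The rest of the circuit is monotone in these statements. By induction on depth, after cycle $d+3$ each $L_l$ can change only from true to false.

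On the line in the hypothesis, both statements are still true after cycle $d+5$. Hence all three $L_l$ are true throughout cycles $d+4$ and $d+5$, and their pins bring $\mathcal S$ to $f^\circ$.

Eventually every line copies its source. Then $L_0,L_1,L_{-1}$ become false, in this order and permanently. By Lemma 7, $\mathcal S$ stays at $f^\circ$ until the last of these changes. From that swap onward it is governed by its own energy. ■

## 5.2 The image

Each vertex of $\mathcal S^*$, other than $e_1,\dots,e_H$ on the lines, will be a path of pixels called a *body*. Weights not mentioned below are zero, and unused pixels have true color $0$.

Take three rows per body, and start a path in each row. From one column to the next, the paths run straight, except that two paths in adjacent rows may exchange rows along the diagonals. With a polynomial number $A$ of columns we can make every two paths vertically adjacent somewhere, and finish in any desired order. The middle path of each initial triple is a body, and the other two are unused.

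Arrange the final order so that each source is followed by $H$ rows, with its taps in the odd positions and unused paths in the even ones. In the next column, these $H$ rows hold single pixels representing $e_1,\dots,e_H$. To the right of each is one more pixel, its *support*. Prolong each source horizontally to length $Ak_1^2$. Write $A_v$ for the length of body $v$.

The leftmost pixel of a body is its *head*. In the three rows to the left of the head, place three horizontal paths of length $5A_v$, called *anchors*. They have true colors $-1$, $0$ and $1$. Bodies have true color $1$, the pixel $e_h$ has true color $(-1)^h$, and supports have true color $0$.

Let $\gamma\in[\sigma\sqrt A,2\sigma\sqrt A]$ be a power of two. The weights are as follows.

- Consecutive pixels of a body or anchor have weight $20m$.
- Each bond of $\mathcal S^*$ is placed on one pair of adjacent pixels, with its weight multiplied by $\gamma$.
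- The head of $v$ is joined to the end of its anchor of color $l$ with weight $A_v(1-l)^2+\gamma(\max\varphi_v-\varphi_v(l))$.
- The pixel $e_h$ is joined to its support with weight $1-\gamma k_h/2$.

The number $m$ is polynomial in $n$ and does not depend on $\sigma$. Assume $\sigma\le n^{-C}$ for a large constant $C$, and assume all $|\xi_p|\le n\sigma$. Then $m\le1/\sigma$, and the terms involving $\gamma$ or $\xi$ have total range less than $1/10$.

**Lemma 9** *From any initial labeling, after seven cycles every anchor and support has its true color and every body has a single label. This persists, and from then on the algorithm performs a run of $\mathcal S^*$.*

PROOF: In a swap, call a maximal participating subpath of a body or anchor a *piece*. Every piece ends with a single label, since $20m$ exceeds the total range of the terms other than the path weights. So consecutive pixels that agree always continue to agree.

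Consider an anchor of color $l$. Its *end segment* is the maximal constant subpath containing the pixel next to the head. This segment can only grow. A piece without that pixel takes $l$ whenever $l$ is offered. So after two consecutive swaps involving $l$, everything outside the end segment has label $l$. During the next two such swaps, the whole anchor is a piece at least once. It then takes $l$ and keeps it, since $5A_v>4A_v+1/10$. Thus the anchors are correct after four cycles.

Now consider a piece of length $\ell<A_v$ in a body. Up to constants and the small terms, its cost is $\ell(1-f)^2$ if it omits the head, and $-(A_v-\ell)(1-f)^2$ if it contains the head. In the first case it takes the larger label, and in the second the smaller. After two more cycles, either the body is constant, or the constant segment at its head has label $-1$ and the rest has label $1$. The next swap $\{-1,1\}$ makes it constant.

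A support takes $0$ whenever $0$ is offered, since $\gamma k_h/2>2n\sigma$. So the supports are correct after two cycles.

A constant body with correct anchors has cost $\gamma(\varphi_v(f)-X_vf)$ plus a constant, where

$$X_v=\frac2\gamma\sum_{p\in v}\xi_p .$$

These variables are independent and have the required variances. Apart from noise and a constant, a pixel $e_h$ with a correct support has costs $0$, $\gamma k_h/2$ and $4$ at the labels $(-1)^h$, $0$ and $-(-1)^h$. After division by $\gamma$, this is the field of a follower, with noise at most $n$. Hence (1) reduces to $\gamma$ times (2). ■

We must also know that the sources cannot influence the far ends of the lines during these first, disordered cycles.

**Lemma 10** *The label of $e_H$ after fewer than $H$ swaps is determined by the initial labeling, the order of the swaps, and the noise on the supports, provided that this noise is nonzero.*

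PROOF: Let $h\ge2$ and $\theta=(-1)^h$. It suffices to show that the new labels of $e_h$ and its support are determined by their old labels, the old label of $e_{h-1}$, and the noise on that support.

The bonds and noise at $e_h$ have total range less than $2$, while the label $-\theta$ costs at least $3$ more than either other label. So a participating $e_h$ never ends at $-\theta$. This determines its label in the two swaps involving $-\theta$.

A participating support ends at $0$ if $0$ is offered. In a swap $\{-1,1\}$, it follows $e_h$ if $e_h$ participates, and otherwise takes the sign of its own noise.

It remains to treat a participating $e_h$ in the swap $\{0,\theta\}$. If its support is at $-\theta$, the data term forces $e_h$ to $\theta$. Otherwise the support ends at $0$, and $e_h$ copies the new label of $e_{h-1}$ as in Lemma 4. That label is $0$ if $e_{h-1}$ participates, and $-\theta$ if it does not. ■

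## 5.3 The lower bounds

In the following theorems the energy is (1) on the eight-neighbor grid, $\tau>0$ is fixed, and the order of the three swaps is arbitrary but fixed.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\sigma$ there are a true image with $m\le1/\sigma$ pixels and weights in $[0,20m]$ such that, for every $\tau$-blind initial labeling, the swap algorithm makes at least $\exp(\sigma^{-c})$ cycles with probability at least $1-\exp(-\sigma^{-c})$.*

PROOF: Use the image above with $n=\lfloor\sigma^{-1/C}\rfloor$. By Lemma 5 and Gaussian tail bounds, all our assumptions on the noise hold with probability $1-e^{-\Omega(n^2)}$.

We check the hypothesis of Lemma 8. Condition on $i+\tau\xi'$, on the random bits used by the initial labeling, and on the noise outside the sources. For each line, the recursion in Lemma 10 now specifies a label for $e_H$ after cycle $d+12$. This is its actual label whenever our assumptions hold.

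Under this conditioning, the source variables $X/k_1$ are independent Gaussians with variance at least $\tau^2/(1+\tau^2)$. Their conditional means are independent centered Gaussians of variance at most $4$, so each mean lies in $[-1,1]$ with probability at least $1/3$. When it does, both $X>2k_1$ and $X<-k_1$ have conditional probability at least some $p(\tau)>0$. One of these two events makes exactly one of $e_0$ and the specified label zero. So the probability that no line has this property is at most $(1-p(\tau)/3)^{n^2}$.

Outside these exceptional events, Lemmas 9, 8 and 7 show that $M_n$ makes at least $2^n$ steps. Each needs a new cycle. The theorem follows for any $c<1/C$. ■

Pixels with zero weights can be added freely. In terms of the size $m$ of the padded image, the number of cycles is therefore superpolynomial already for $\sigma=(\log m)^{-2/c}$. The theorem also covers the start obtained by giving each pixel its nearest label, since this is the true image with high probability.

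Next suppose that the observations are rounded to multiples of $1/D$ and that the weights are multiples of $1/Q$. Every successful swap then gains at least $1/(DQ)$. So the number of successful cycles is at most $DQ$ times the range of $E$. The dependence on $D$ in this bound is essentially exact.

**Theorem 2** *For every sufficiently large odd $D$ there is an instance in which $m$, $1/\sigma$, the weights and their common denominator are $(\log D)^{O(1)}$, with the following property. If the observations are rounded to the nearest multiple of $1/D$, then from every $\tau$-blind initial labeling the number of cycles lies between $D/(\log D)^{O(1)}$ and $D(\log D)^{O(1)}$, with probability at least $1-(\log D)^{O(1)}/D$.*

PROOF: Put $\sigma=n^{-C}$, and take the largest $n$ with $2^n\sigma^{-3}\le D$. Rounding changes each $X_v$ by at most $m/(D\gamma)\le\sigma2^{-n}$. The sum of a $k$-set changes by at most $2^{-n-1}$, which the definition of good noise allows. The tail bounds and the inequalities for the sources also have room for this change.

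No weighing is tied. Indeed, $\gamma(X_v+X(T))$ is a multiple of $1/D$, whereas $\gamma(t+\frac12)$ has an even denominator in lowest terms. Each of the at most $2m$ excluded equalities at sources and supports has probability at most $1/(D\sigma)$.

The proof of Theorem 1 therefore gives at least $2^n$ cycles with probability at least $1-2^{-n}$. For the upper bound, the weights are multiples of $\gamma/3$ and the range of $E$ is $O(m^2)$. ■

**Theorem 3** *For every language in PSPACE, a word $x$ can be mapped in polynomial time to a true image, polynomially bounded weights, an inverse-polynomial $\sigma$, and a pixel $p$, with the following property. From every $\tau$-blind initial labeling, with probability at least $1-2^{-|x|}$, the final label of $p$ is $1$ exactly when $x$ belongs to the language. This remains true when the observations are suitably rounded to polynomially many bits.*

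PROOF: Choose $n\ge|x|$, polynomial in $|x|$, so that membership is decided in space $n$ and time $2^n$. Let $M_n$ run this computation, and put $\sigma=n^{-C}$. Its one possible command uses the output belonging to the initial value of its port counter. Let $p$ be a pixel of the vertex $g_1$ in that output's chain. After the reset, this vertex moves to $1$ exactly when the computation accepts, and it then stays there. The probability bound and the rounding are as in Theorems 1 and 2. ■

Consequently, unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time method can reproduce the output of the swap algorithm with probability $3/4$ on all such noisy instances.

These results concern a designed image and prior, and the exponent $c$ is small. They do not show that a local minimum is hard to find by other methods. We leave open whether the same behavior occurs with a homogeneous prior, on the four-neighbor grid, or with noise comparable to the spacing of the labels.
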